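# Multi-View Regression via Residual Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view regression, the input has two parts, and the best linear predictor from either part is assumed to have loss within $\epsilon$ of the best linear predictor from both. Kakade and Foster showed that shrinking each coordinate by its canonical correlation $\lambda_i$ gives expected regret at most $4\epsilon+\sum_i\lambda_i^2/n$ from $n$ labeled examples. Their proof first shows that the two single-view predictors nearly agree, and then converts this agreement into a bound on the weights.

We give a proof that needs neither step. Fitting the residual of one view with the other view can gain at most $\epsilon$, and each coordinate of the bias lies between the coefficients of the two such fits. This gives the theorem with $2\epsilon$ in place of $4\epsilon$. The same observation proves the companion theorem on thresholding, and a short refinement shows that the optimal constant for shrinkage is $9/8$.

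## 1 Introduction

Unlabeled data can reduce the number of labels a learner needs when the input carries the same information twice. A recording of a speaker, for example, may reveal the speaker's age through either the sound or the picture. Following Blum and Mitchell [1998], the two parts of such an input are called *views*.

Kakade and Foster [2007] made this precise for linear regression. They assume that using only one view increases the optimal squared loss by at most $\epsilon$. Their estimator finds coordinates by canonical correlation analysis (CCA), which needs no labels, and multiplies the empirical weight of the $i$-th coordinate by its correlation $\lambda_i$ with the other view. Their main theorem bounds the expected regret by a bias term $4\epsilon$ plus a variance term $\sum_i\lambda_i^2/n$.

The variance bound is immediate, so the content of the theorem is the bias bound. If $\beta_i$ and $\gamma_i$ are the optimal weights in the two views, the bias in the first view is
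$$\sum_i(\beta_i-\lambda_i\beta_i)^2 .$$
The original proof reaches this sum through two lemmas. The first uses the normal equations of the joint predictor and the triangle inequality to bound the disagreement between the single-view predictors. The second expands that disagreement as a quadratic form and regroups it to isolate $\sum_i(1-\lambda_i)\beta_i^2$, which in turn dominates the bias.

We bound the bias directly. Regressing the residual of the second view on the first view gives coefficients $\beta_i-\lambda_i\gamma_i$, and the opposite regression gives $\gamma_i-\lambda_i\beta_i$. Each list has sum of squares at most $\epsilon$, because that sum is the loss saved by the regression. Now
$$\beta_i-\lambda_i\beta_i\quad\text{lies between}\quad\beta_i-\lambda_i\gamma_i\quad\text{and}\quad\gamma_i-\lambda_i\beta_i ,$$
so the bias is at most $2\epsilon$. The only tool used is the least squares identity that is needed anyway to express regret in coordinates.

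Section 2 fixes the setting, and Section 3 states and proves the bounds. The Discussion shows that the argument does not pass through agreement even implicitly, and relates it to earlier work. The Appendix, which the theorems do not depend on, determines the optimal constant.

## 2 Preliminaries

The setting and both estimators are those of Kakade and Foster [2007].

### 2.1 Regression with Two Views

A pair $(x,y)$ is drawn from a distribution $D$. The input $x=(x^{(1)},x^{(2)})$ consists of two real vectors, each of finite or countably infinite dimension. The output is real and satisfies $\mathbb E[y^2\mid x]\le1$. A predictor $g$ has
$$\operatorname{loss}(g)=\mathbb E\big[(g(x)-y)^2\big].$$
In infinite dimension, linear predictors include mean-square limits of finite linear combinations of coordinates. The loss is continuous under such limits, so including them does not change the optimal losses.

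**Assumption 1** *(Multi-View Assumption) Let $f^{(1)}$, $f^{(2)}$ and $f$ minimize the loss among linear predictors based on $x^{(1)}$, $x^{(2)}$ and $x$, respectively. Then*
$$\operatorname{loss}(f^{(\nu)})-\operatorname{loss}(f)\le\epsilon\qquad\text{for }\nu\in\{1,2\}.$$

### 2.2 CCA and the Canonical Coordinates

**Definition 1.** *Coordinates $u_1,u_2,\dots$ for $x^{(1)}$ and $v_1,v_2,\dots$ for $x^{(2)}$ are* canonical *if*
$$\mathbb E[u_iu_j]=\mathbb E[v_iv_j]=\delta_{ij},\qquad \mathbb E[u_iv_j]=\lambda_i\delta_{ij},\qquad 0\le\lambda_i\le1 .$$

In finite dimension, CCA [Hotelling, 1936] produces these coordinates by whitening each view and taking a singular value decomposition. As in the original theorem, we take them as given, since the estimators are defined in terms of them. If a coordinate has no partner in the other view, its $\lambda_i$ is $0$. We then read the missing partner as the zero variable, which contributes nothing to any sum below.

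Throughout, we write
$$\beta_i=\mathbb E[u_iy],\qquad \gamma_i=\mathbb E[v_iy].$$

## 3 Learning

The learner receives a training set $T$ of $n$ independent labeled examples from one view. The assumptions are symmetric in the views, so we state everything for the first. Let $u_{m,i}$ be the $i$-th coordinate of the $m$-th example and $y_m$ its label, and put
$$\widehat{\mathbb E}[u_iy]=\frac1n\sum_{m=1}^n u_{m,i}\,y_m .$$
Each estimator has the form $\widehat f^{(1)}=\sum_i\widehat\beta_iu_i$. Its *regret* is $\operatorname{loss}(\widehat f^{(1)})-\operatorname{loss}(f^{(1)})$.

### 3.1 The Shrinkage Estimator

The canonical shrinkage estimator has weights
$$\widehat\beta_i=\lambda_i\,\widehat{\mathbb E}[u_iy].\tag{1}$$
The following is the main theorem of Kakade and Foster, with their $4\epsilon$ replaced by $2\epsilon$.

**Theorem 1.** *If $\mathbb E[y^2\mid x]\le1$ and Assumption 1 holds, then the estimator in Equation 1 satisfies*
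$$\mathbb E_T[\operatorname{loss}(\widehat f^{(1)})]-\operatorname{loss}(f^{(1)})\le2\epsilon+\frac{\sum_i\lambda_i^2}{n}.$$

Comparing with the joint predictor $f$ costs at most one more $\epsilon$.

### 3.2 The Thresholded Estimator

The second estimator keeps the highly correlated coordinates and drops the others:
$$\widehat\beta_i=\begin{cases}\widehat{\mathbb E}[u_iy]&\text{if }\lambda_i\ge1-\sqrt\epsilon,\\0&\text{otherwise.}\end{cases}\tag{2}$$
For this estimator we recover their second theorem as stated.

**Theorem 2.** *Under the hypotheses of Theorem 1, if the estimator in Equation 2 keeps $d$ coordinates, then*
$$\mathbb E_T[\operatorname{loss}(\widehat f^{(1)})]-\operatorname{loss}(f^{(1)})\le4\sqrt\epsilon+\frac dn .$$

### 3.3 Bias and Variance

We start with the textbook identity for least squares on orthonormal features.

**Lemma 1.** *Let $g$ be a linear predictor, let $w_1,w_2,\dots$ be orthonormal random variables, and put $c_i=\mathbb E[w_i(y-g)]$. For all square-summable weights $s_i$,*
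$$\operatorname{loss}\Big(g+\sum_is_iw_i\Big)=\operatorname{loss}(g)-\sum_ic_i^2+\sum_i(s_i-c_i)^2 .$$

*Proof.* The left side expands to $\operatorname{loss}(g)-2\sum_is_ic_i+\sum_is_i^2$. The $c_i$ are square-summable by Bessel's inequality, so we may complete the square. □

Thus the best fit to the residual $y-g$ has coefficients $c_i$ and lowers the loss by $\sum_ic_i^2$. The case $g=0$ shows that $f^{(1)}=\sum_i\beta_iu_i$, that $f^{(2)}=\sum_i\gamma_iv_i$, and that
$$\operatorname{loss}(\widehat f^{(1)})-\operatorname{loss}(f^{(1)})=\sum_i(\widehat\beta_i-\beta_i)^2.\tag{3}$$

*Proof (of Theorem 1).* Fit the residual $y-f^{(2)}$ with the $u_i$. The coefficients are $\mathbb E[u_i(y-f^{(2)})]=\beta_i-\lambda_i\gamma_i$, and by Assumption 1 the loss cannot fall by more than $\epsilon$. The same holds with the views exchanged, so
$$\sum_i(\beta_i-\lambda_i\gamma_i)^2\le\epsilon,\qquad\sum_i(\gamma_i-\lambda_i\beta_i)^2\le\epsilon.\tag{4}$$
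If $\gamma_i\le\beta_i$, then
$$\gamma_i-\lambda_i\beta_i\;\le\;\beta_i-\lambda_i\beta_i\;\le\;\beta_i-\lambda_i\gamma_i ,$$
and otherwise both inequalities are reversed. In either case,
$$(\beta_i-\lambda_i\beta_i)^2\le(\beta_i-\lambda_i\gamma_i)^2+(\gamma_i-\lambda_i\beta_i)^2.\tag{5}$$
Hence the bias $\sum_i(\beta_i-\lambda_i\beta_i)^2$ is at most $2\epsilon$.

The weight $\widehat\beta_i$ averages $n$ independent copies of $\lambda_iu_iy$. This variable has mean $\lambda_i\beta_i$ and second moment $\lambda_i^2\,\mathbb E\big[u_i^2\,\mathbb E[y^2\mid x]\big]\le\lambda_i^2$. Therefore
$$\mathbb E_T\big[(\widehat\beta_i-\beta_i)^2\big]\le(\beta_i-\lambda_i\beta_i)^2+\frac{\lambda_i^2}{n}.$$
Sum over $i$ and apply Equation 3. □

For thresholding, we fit the same residuals with different features.

*Proof (of Theorem 2).* By Definition 1, the variables $w_i=(u_i-\lambda_iv_i)/\sqrt{1-\lambda_i^2}$, taken over the $i$ with $\lambda_i<1$, are orthonormal. Since $\mathbb E[v_i(y-f^{(2)})]=0$, fitting $y-f^{(2)}$ with them gives coefficients $(\beta_i-\lambda_i\gamma_i)/\sqrt{1-\lambda_i^2}$. As before, Assumption 1 and symmetry give
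$$\sum_{i:\lambda_i<1}\frac{(\beta_i-\lambda_i\gamma_i)^2}{1-\lambda_i^2}\le\epsilon,\qquad\sum_{i:\lambda_i<1}\frac{(\gamma_i-\lambda_i\beta_i)^2}{1-\lambda_i^2}\le\epsilon.\tag{6}$$
Dividing Equation 5 by $1-\lambda_i^2$ and summing yields
$$\sum_{i:\lambda_i<1}\frac{1-\lambda_i}{1+\lambda_i}\,\beta_i^2\le2\epsilon .$$
On each dropped coordinate the fraction exceeds $\sqrt\epsilon/2$. So the dropped coordinates, which contribute $\beta_i^2$ each to Equation 3, contribute at most $4\sqrt\epsilon$ in total. (If $\epsilon=0$, each such $\beta_i$ is zero.) On each of the $d$ kept coordinates, $\widehat\beta_i$ has mean $\beta_i$ and variance at most $1/n$. □

## 4 Discussion

**Is agreement hidden in the proof?** It is not. The two lemmas of Kakade and Foster state that
$$\mathbb E\big[(f^{(1)}-f^{(2)})^2\big]\le4\epsilon\qquad\text{and}\qquad\sum_i(1-\lambda_i)\beta_i^2\le4\epsilon.\tag{7}$$
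Our proof of Theorem 1 uses Assumption 1 only through Equation 4, and Equation 4 implies neither of these bounds with any constant.

To see this, let the views be single uniform signs $u,v$ with $\mathbb E[uv]=\lambda\in[0,1)$, and let $y=(u+v)/2$. Then $\beta=\gamma=(1+\lambda)/2$, and both sums in Equation 4 equal $\eta=(1-\lambda)^2\beta^2$. The left sides in Equation 7 are $2\eta/(1-\lambda)$ and $\eta/(1-\lambda)$, and their ratios to $\eta$ are unbounded as $\lambda\to1$.

Theorem 1 therefore holds under a strictly weaker hypothesis than Assumption 1. It is enough that neither single-view predictor improves by more than $\epsilon$ when its weights are frozen and a linear function of the other view is added.

**What is the best constant?** The Appendix replaces Equation 5 by a weighted Cauchy–Schwarz inequality and obtains $9\epsilon/8$ in place of $2\epsilon$ under Assumption 1. An example with two coordinates per view attains this value.

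**Related work.** The split into bias and variance, and the variance calculation, are taken from Kakade and Foster [2007]. Our contribution is the argument for the bias. Foster et al. [2008] study CCA as a means of dimensionality reduction in this setting, and Sridharan and Kakade [2008] develop the agreement approach under an information theoretic assumption. McWilliams et al. [2013] apply the shrinkage theorem, with its original constant, to randomly generated views.

Fitting the residual of one group of features with another group is a step of the classical backfitting algorithm [Buja et al., 1989]. The differences $\beta_i-\lambda_i\gamma_i$ also have precedents in multi-view learning. Wang [2019], in restating the second lemma of Kakade and Foster, writes the disagreement as $\sum_i(\beta_i-\lambda_i\gamma_i)^2+\sum_i(1-\lambda_i^2)\gamma_i^2$. A bias bound obtained from that identity still requires a bound on the disagreement first.

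The closest relative of Equation 4 is Lemma 1 of Tosh et al. [2021]. Under a nonlinear form of Assumption 1, it shows that $\mathbb E\big[\mathbb E[y\mid x^{(2)}]\mid x^{(1)}\big]$ is within $4\epsilon$ of $\mathbb E[y\mid x]$ in mean square. The linear counterpart of that two-stage predictor is $\sum_i\lambda_i\gamma_iu_i$, and the first half of Equation 4 says that it is within $\epsilon$ of $f^{(1)}$ in mean square. The shrinkage estimator has a different mean, $\sum_i\lambda_i\beta_iu_i$, and Equation 5 is what connects the two. To our knowledge, this step and the constants $2$ and $9/8$ are new.

## 5 Appendix

**Proposition 1.** *Theorem 1 remains true with $9\epsilon/8$ in place of $2\epsilon$, and fails with any smaller multiple of $\epsilon$.*

*Proof.* Only the bias bound changes, and coordinates with $\lambda_i=1$ have no bias. Fix a coordinate with $\lambda_i<1$, drop the index, and put $p=\beta-\lambda\gamma$ and $q=\gamma-\lambda\beta$. Then $p+\lambda q=(1-\lambda^2)\beta$, so by Cauchy–Schwarz,
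$$(1-\lambda)^2\beta^2=\frac{(p+\lambda q)^2}{(1+\lambda)^2}\le\frac{1+8\lambda^2}{(1+\lambda)^2}\Big(p^2+\frac{q^2}{8}\Big)\le\frac{p^2+q^2/8}{1-\lambda^2}.$$
The last step holds because
$$(1+\lambda)-(1-\lambda)(1+8\lambda^2)=2\lambda(1-2\lambda)^2\ge0 .$$
Summing over coordinates and applying Equation 6 bounds the bias by $\epsilon+\epsilon/8$.

For the lower bound, take uniform signs $u_1,v_1,u_2,v_2$ such that $\mathbb E[u_1v_1]=1/2$ and such that $(u_1,v_1)$, $u_2$ and $v_2$ are independent. These are canonical coordinates with $\lambda_1=1/2$ and $\lambda_2=0$. Let
$$y=t\,\big(2u_1+8v_1+\sqrt{45}\,u_2\big),\qquad0<t\le1/17,$$
so that $|y|\le1$ and $\operatorname{loss}(f)=0$. Then
$$\beta=t\,(6,\sqrt{45}),\qquad\gamma=t\,(9,0),\qquad\mathbb E[y^2]=129t^2 .$$
Both single-view predictors have loss $129t^2-81t^2=48t^2$, so Assumption 1 holds with $\epsilon=48t^2$. The bias is $(3^2+45)t^2=9\epsilon/8$. The expected regret is at least this large for every $n$, while $\sum_i\lambda_i^2/n$ tends to $0$. □
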